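# Higher-Order Regression Rates Using Sums of Binary Tree Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary tree kernel of Cohen, Daulton, and Osborne gives Gaussian process (GP) regression in log-linear time, but its posterior mean is piecewise constant. We determine how much accuracy on smooth functions can be recovered by summing $k$ such kernels with different bit orders. We take $n$ uniform random inputs in a cube of fixed dimension $d$, with Gaussian noise. Hyperparameters may be trained in any way, provided the bit precision is polylogarithmic and the model's effective noise variance is at least inverse polylogarithmic. On infinitely differentiable functions, the best exponent of the squared error is $2s_k/(2s_k+d)$, where $s_1=1$, $s_2=3/2$, $s_k\le 1+\frac12+\dots+\frac1k$, and $s_k=\ln k-\Theta(\ln\ln k)$. On Hölder functions of order $r\ge2$, the minimax rate takes $e^{r+O(\ln r)}\ln\ln n$ trees. With high probability, the posterior means of our constructions can be computed at $m$ locations, to inverse polynomial accuracy, in $O(k(n+m)\log n)$ operations.

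## 1 Introduction

Gaussian processes (GPs) learn smooth functions from few observations, but standard inference takes cubic time. For functions of $d$ variables with $r$ derivatives, the minimax squared error is of order $n^{-2r/(2r+d)}$ [2]. Matérn GPs attain this rate under suitable regularity conditions [3].

Cohen, Daulton, and Osborne [1] obtain log-linear time with the *binary tree kernel*. They list the binary digits of an input in a chosen *bit order*, and the covariance of two inputs depends on how long their lists agree. They suggest that the kernel might replace the Matérn kernel in wide use. Its predictions are step functions, however, so one expects it to make use of only one derivative.

We show that sums of these kernels can use many more, because a bit order may skip significant digits. Split the first $3u$ digits of $x\in[0,1)$ into three equal blocks, contributing $x_{\rm I}$, $x_{\rm II}$ and $x_{\rm III}$ to its value. For $f$ with bounded second derivative,
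$$f(x)=f(x_{\rm I}+x_{\rm II})+f'(x_{\rm I})\,x_{\rm III}+O(2^{-3u}).\tag{1}$$
Each of the two terms reads only $2u$ digits. So two trees with $2^{2u}$ leaves do the work of one with $2^{3u}$. This identity underlies the bipartite tables of computer arithmetic [5].

We find how far the effect goes. Assume uniform inputs and Gaussian noise. Consider models with polylogarithmic precision and at least inverse polylogarithmic effective noise (Definition 2).

- **A fixed number of trees.** On infinitely differentiable functions, $k$ trees use $s_k$ derivatives, in the sense of the rate above. We show that $s_k$ is at most the harmonic number $H_k$, with equality for $k=1,2$. For large $k$,
$$\ln k-2\ln\ln k-O(1)\ \le\ s_k\ \le\ \ln k-\tfrac14\ln\ln k+O(1).$$
So every finite order is reached with a number of trees that depends on neither $n$ nor $d$.

- **The minimax rate.** For Hölder order $r\ge2$, the minimax rate is attained, with no logarithmic loss, by $O(r^3e^r\ln\ln n)$ trees. It requires $\Omega(r^{-1}e^r\ln\ln n)$ trees. Both statements hold in every fixed dimension, including $d=1$.

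The lower bounds hold simultaneously for all permitted hyperparameters, so they cover training by marginal likelihood within that class.

The results have limitations. They are asymptotic, and the constants are large for large $r$. The constructions rely on the low-order digits of the inputs being random. The noise level $1/n$ used in [1] is covered by our constructions, but our main lower bounds cover it only when the kernel supplies enough effective noise. Proposition 4 gives a weaker bound with no such condition.

## 2 Preliminaries

The inputs $X_1,\dots,X_n$ are independent and uniform on $[0,1)^d$. We observe $y=f(X)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $X$ and $\sigma>0$. A zero-mean GP with kernel $K$ and noise parameter $\lambda>0$ has posterior mean
$$\hat f(x)=K_{xX}(K_{XX}+\lambda I)^{-1}y.$$
We write $\|\cdot\|$ for the $L^2$ norm on the cube, $|\cdot|$ for the Euclidean norm, and $\|g\|_n^2=|g(X)|^2/n$.

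The *Hölder ball of order $r$* contains the functions whose derivatives up to order $D=\lceil r\rceil-1$ are bounded by 1, and whose derivatives of order $D$ are $(r-D)$-Hölder with constant 1. A function is *smooth* if it is infinitely differentiable on the closed cube.

"With high probability" means with probability tending to 1 as $n\to\infty$, and $n$ is always taken large enough. The constants $C_0,c_0$ are absolute. Other constants may depend on anything held fixed as $n$ grows.

We use the following consequence of the matrix Chernoff inequality [4, Theorem 1.1]; see also [15]. Let a function space $W$ have an orthonormal basis $(\phi_i)$ with $\sum_i\phi_i(x)^2\le R$ for all $x$. Then, except with probability at most $2\dim(W)e^{-n/(10R)}$,
$$\tfrac12\|g\|^2\le\|g\|_n^2\le\tfrac32\|g\|^2\qquad\text{for all }g\in W.\tag{2}$$

## 3 Sums of binary tree kernels

Write $x_a=\sum_{t\ge1}2^{-t}x_{a,t}$. We call $(a,t)$ a *bit* and $t$ its *position*. Let $B_j$ be the set of the $dj$ bits with position at most $j$. For a set $S$ of bits, $x_S$ denotes their values. A *cell* is a set of points obtained by fixing $x_S$.

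**Definition 1 (Model with $k$ Trees).** Choose a precision $p$ and $k$ orderings of the $q=dp$ bits in $B_p$. Let $S_{l,i}$ contain the first $i$ bits of ordering $l$. Given weights $w_{l,i}\ge0$ summing to 1, put
$$K(x,x')=\sum_{l=1}^k\sum_{i=1}^q w_{l,i}\,[\![x_{S_{l,i}}=x'_{S_{l,i}}]\!].$$
A model consists of such a kernel and a noise parameter $\lambda>0$.

Here $[\![\cdot]\!]$ is an indicator. The case $k=1$ is the kernel of [1].

If level $(l,i)$ puts all training points in different cells, it adds $w_{l,i}I$ to $K_{XX}$, just as observation noise does.

**Definition 2 (Admissible Model).** The *effective noise* of a model is $\lambda$ plus the total weight of the levels that separate all training points. Fix any $\kappa\ge2$. A model is *admissible* if $p\le(\ln n)^\kappa$ and its effective noise is at least $(\ln n)^{-\kappa}$.

**Definition 3 (Saturation Order).** We say that $k$ trees *reach order $s$* if some rule for choosing an admissible $k$-tree model from the data has the following property: for each smooth $f$, with high probability $\|\hat f-f\|^2\le n^{-2s/(2s+d)}$. Let $s_k$ be the supremum of the orders reached.

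Our bounds on $s_k$ do not depend on $d$, $\sigma$ or $\kappa$.

All these kernels share an eigenbasis. For finite sets $U$ of bits, the Walsh functions $\chi_U(x)=\prod_{(a,t)\in U}(-1)^{x_{a,t}}$ form an orthonormal basis of $L^2$. Since $[\![x_S=x'_S]\!]=2^{-|S|}\sum_{U\subseteq S}\chi_U(x)\chi_U(x')$,
$$K(x,x')=\sum_U\mu_U\chi_U(x)\chi_U(x'),\qquad \mu_U=\sum_{(l,i):\,U\subseteq S_{l,i}}w_{l,i}2^{-i}.\tag{3}$$

For a family $\mathcal S=(S_1,\dots,S_k)$ of bit sets, let $V(\mathcal S)$ be the space of sums $\sum_l g_l(x_{S_l})$. It is spanned by the $\chi_U$ with $U$ contained in some $S_l$. A finite set $T$ *escapes* $\mathcal S$ if it is contained in no $S_l$. By keeping one missing bit for each $S_l$, we can always arrange $|T|\le k$.

Let $x\oplus Z$ be $x$ with the bits in $Z$ flipped, and define
$$D_Tf(x)=2^{-|T|}\sum_{Z\subseteq T}(-1)^{|Z|}f(x\oplus Z).$$

**Proposition 1 (Escaping Sets Force Error).** If $T$ escapes $\mathcal S$, then $\|f-g\|\ge\|D_Tf\|$ for every $g\in V(\mathcal S)$.

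*Proof.* $D_T\chi_U$ equals $\chi_U$ if $T\subseteq U$, and is zero otherwise. So $D_T$ is an orthogonal projection that vanishes on $V(\mathcal S)$. ∎

## 4 Covering and escaping bit sets

In a smooth function, the interaction among a few bits at positions $t_1,t_2,\dots$ has size at most about $2^{-(t_1+t_2+\cdots)}$. So we want a few small sets that together contain every set of positions with a small sum.

**Lemma 1 (Covering).** Let $s\ge1$, $M>0$ and $Q=\lceil16s^2(s+1)^2\rceil$. There is a family of at most $\lceil5e^{s+1}\sqrt Q\rceil$ sets of positive integers with the following properties. Each has at most $M/s+Q$ elements, all at most $2(M+Q)$. Every set of positive integers with sum at most $M$ lies in one of them.

*Proof.* Let $b=\lceil M/Q\rceil$, and call $\{ib+1,\dots,(i+1)b\}$ block $i$. Apart from block 0, a set with sum at most $M$ meets a set $I$ of blocks with $\sum_{i\in I}i\le Q$. In particular $|I|\le\sqrt{2Q}$. With $z=Q^{-1/2}$, the number of such sets $I$ is at most
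$$e^{zQ}\prod_{i\ge1}(1+e^{-zi})\le e^{zQ+1/z}=e^{2\sqrt Q}.$$

Form a random set by taking block 0, and taking each block $i\in\{1,\dots,Q\}$ independently with probability $e^{-(s+1)i/Q}$. It includes all blocks of a given $I$ with probability at least $e^{-(s+1)}$.

Independently of that event, the number of blocks taken outside $I\cup\{0\}$ has mean at most $Q/(s+1)$ and variance at most $Q/2$. By Chebyshev's inequality, with probability at least $1/2$ the total number of blocks is at most
$$\frac Q{s+1}+\sqrt Q+\sqrt{2Q}+1\le\frac Q{s+1}+4\sqrt Q\le\frac Qs.$$

Draw $\lceil5e^{s+1}\sqrt Q\rceil$ such sets and discard those with more than $Q/s$ blocks. The probability that some $I$ is left uncovered is at most $e^{2\sqrt Q-2.5\sqrt Q}<1$. Each retained set has at most $bQ/s\le M/s+Q$ elements, all at most $(Q+1)b\le2(M+Q)$. ∎

The next lemma shows that the factor $e^s$ cannot be improved, and that some power of $s$ must accompany it.

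**Lemma 2 (Escaping).** Let $\ell>0$, and let $\mathcal S$ consist of $k$ sets of at most $d\ell$ bits each.

(a) Some escaping set of at most $k$ bits has positions summing to at most $H_k\ell+k$.

(b) For $k$ larger than an absolute constant, $H_k$ may be replaced by $\ln k-\frac14\ln\ln k+6$.

*Proof.* (a) We use induction on $k$. For $k=0$, take the empty set and $H_0=0$. For $k\ge1$, we claim that for some $i<k$, there is a bit that lies in exactly $i$ of the sets and has position at most $\ell(H_k-H_i)+1$.

Suppose not. Then for each $i<k$, every bit with position at most $\ell(H_k-H_i)+1$ lies in at least $i+1$ sets. There are more than $d\ell(H_k-H_i)$ such bits. Counting incidences gives the contradiction
$$\sum_l|S_l|>d\ell\sum_{i=0}^{k-1}(H_k-H_i)=d\ell k.$$
Take the bit from the claim, and apply induction to the $i$ sets containing it. The positions sum to at most $\ell(H_k-H_i)+1+\ell H_i+i\le\ell H_k+k$.

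(b) Put $\epsilon=(\ln k)^{-1/4}$ and $\theta=\ln(\epsilon k)$. Call a set *full* if it contains $B_{\lceil\epsilon\ell\rceil}$. Random bits will eliminate the full sets slightly faster than the others, and each remaining set can then be escaped cheaply.

Draw a bit $(a,\lceil\ell z\rceil)$, where $a$ is uniform and $z$ has density $e^{-z}$ on $(0,\infty)$. Let $\int$ denote the average over $a$ of the Lebesgue integral over $z$. For a nonempty subfamily, let $\phi(a,z)$ be the fraction of its members that contain this bit. Then $\mathbb E[\phi e^z]=\int\phi\le1$. If all its members are full, then $\phi=1$ for $z\le\epsilon$, and so
$$\mathbb E\sqrt{\phi e^z}=\int\sqrt{\phi e^{-z}}\le1-\frac12\int\big(\sqrt\phi-e^{-z/2}\big)^2\le1-\frac12\int_0^\epsilon\frac{z^2}{16}\,dz=1-\frac{\epsilon^3}{96}.$$

Now draw independent bits, and put $Z_i=z_1+\dots+z_i$. Let $F_i$ and $O_i$ count the full sets and the other sets that contain the first $i$ draws. By the two bounds above,
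$$O_ie^{Z_i}\qquad\text{and}\qquad (F_ie^{Z_i})^{1/2}(1-\epsilon^3/96)^{-i}$$
are nonnegative supermartingales.

Stop at the first index $\iota$ with $Z_\iota\ge\theta$. Then $\iota-1$ is Poisson with mean $\theta$, and $Z_\iota-\theta$ is exponential with mean 1. We apply optional stopping and Markov's inequality to each supermartingale. With probability at least $1-\frac14-\frac14-e^{-2}-o(1)>0$, we have $\iota\ge\theta/2$, $Z_\iota\le\theta+2$, and
$$O_\iota\le\frac4\epsilon,\qquad F_\iota\le\frac{16}\epsilon e^{-\epsilon^3\theta/96}<1.$$
The last inequality holds for large $k$.

So no full set remains. Each remaining set misses a bit with $z\le\epsilon$. Adding these bits gives an escaping set whose $z$-values sum to at most $\theta+6$. Keep at most $k$ of its bits, and use $\lceil\ell z\rceil\le\ell z+1$. ∎

Write $\bar s_k$ for the smaller of the coefficients that Lemma 2 provides for $k$ sets. Thus $\bar s_k\le H_k$.

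A function with only $r$ derivatives may oscillate at scale $2^{-j}$ with amplitude $2^{-rj}$. This suggests the *cost*
$$c_r(T)=\min_{j\in\{0,1,2,\dots\}}\Big(rj+\sum_{(a,t)\in T}(t-j)_+\Big),\qquad c_\infty(T)=\sum_{(a,t)\in T}t.$$
Removing bits from $T$ does not increase its cost.

**Lemma 3 (Escaping at Finite Smoothness).** Let $r\ge2$, $h=\lfloor e^{r-2}\rfloor$ and $\Lambda=1+hr$. Any $k$ sets of at most $d\ell$ bits have an escaping set $T$ with $|T|\le k$ and
$$c_r(T)\le\big(r-\Lambda^{-k/h}/r\big)\ell+r+h.$$

*Proof.* Let $j_l$ be the largest integer with $B_{j_l}\subseteq S_l$, and put $u_l=\ell-j_l\ge0$. Order the sets so that $u_1\le\dots\le u_k$. Let $g=\lfloor k/h\rfloor$. For $0\le i\le g$, put $v_i=\ell\Lambda^{i-g}$ and $n_i=\#\{l:u_l\le v_i\}$.

Let $i$ be the first index with $n_i<(i+1)h$. It exists because $k<(g+1)h$. Write $v=v_i$. By minimality, $u_l\le v_{i'}$ whenever $i'<i$ and $l\le(i'+1)h$. Hence $ih\le n_i<(i+1)h$ and
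$$\sum_{l\le ih}u_l\le h\sum_{i'<i}v_{i'}\le\frac{hv}{\Lambda-1}=\frac vr.$$

Put $j=\lceil\ell-v\rceil\ge0$. Each $S_l$ with $l>n_i$ misses a bit of $B_j$. Put one such bit in $T$ for each of them.

Each $S_l$ with $l\le n_i$ contains $B_j$, and so has at most $dv$ other bits. If $i\ge1$, replace the first $ih$ sets by their union. Since $B_{j_l}\subseteq S_1$, we have $|S_l\setminus S_1|\le du_l$. So the union has at most $dv(1+1/r)$ bits outside $B_j$.

At most $h$ sets remain. Delete $B_j$ from them, subtract $j$ from all positions, and apply Lemma 2(a). Shift the resulting bits back and add them to $T$. Since $H_h\le r-1$,
$$c_r(T)\le r(\ell-v+1)+(r-1)(1+1/r)v+h=r\ell-v/r+r+h.$$
Finally $v\ge\ell\Lambda^{-k/h}$, and we thin $T$ to at most $k$ bits. ∎

## 5 Gaussian processes with several trees

We now turn covering families into kernels. Say that $\mathcal S$ *serves* $(j,M)$ if the following holds. Whenever $T$ is disjoint from $B_j$ and $\sum_{(a,t)\in T}(t-j)\le M$, some member of $\mathcal S$ contains $B_j\cup T$.

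**Lemma 4 (Approximation).** Suppose $\mathcal S$ serves $(j,M_j)$ for $j=0,\dots,J$, with $M_j\ge0$. For every $f$ in the Hölder ball of order $r>1$, some $g\in V(\mathcal S)$ satisfies
$$\|f-g\|_\infty\le C\Big(2^{-rJ}+\sum_{j=0}^J2^{-rj-M_j}(1+M_j)^r\Big),$$
where $C$ depends only on $r$ and $d$.

*Proof.* On each dyadic cube of side $2^{-j}$, let $P_j$ be the Taylor polynomial of $f$ of degree $\lceil r\rceil-1$ at the lower corner. Put $P_{-1}=0$. Then $\|f-P_j\|_\infty\le C2^{-rj}$, and $P_J=\sum_{j=0}^J(P_j-P_{j-1})$.

On each such cube, $P_j-P_{j-1}$ is a polynomial in the local coordinates $z_a=\sum_{t\ge1}2^{-t}x_{a,j+t}$. It is bounded by $C2^{-rj}$. By equivalence of norms on polynomials of bounded degree, its coefficients are also at most $C2^{-rj}$. These coefficients are functions of $x_{B_j}$.

Expand each monomial as
$$z_{a_1}\cdots z_{a_e}=\sum_{t_1,\dots,t_e\ge1}2^{-(t_1+\dots+t_e)}\,x_{a_1,j+t_1}\cdots x_{a_e,j+t_e},$$
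and keep the terms with $t_1+\dots+t_e\le M_j$. Each kept term, multiplied by its coefficient, lies in $V(\mathcal S)$. The discarded terms of a monomial total at most $\sum_{u>M_j}u^{e-1}2^{-u}\le C(1+M_j)^r2^{-M_j}$. Let $g$ be the sum of everything kept. ∎

Given nonempty sets $S_1,\dots,S_k$, put $N=\sum_l2^{|S_l|}$ and
$$K_{\mathcal S}(x,x')=\sum_{l=1}^k\frac{2^{|S_l|}}N\,[\![x_{S_l}=x'_{S_l}]\!].$$
This is a kernel with $k$ trees, in which ordering $l$ starts with $S_l$. By (3), $\mu_U=\#\{l:U\subseteq S_l\}/N$. Let $\Phi$ have columns $\chi_U(X)$ for the sets $U$ with $\mu_U>0$, and let $\Gamma=\operatorname{diag}(\mu_U)$.

> **Algorithm 1.** Posterior mean for $K_{\mathcal S}$, to accuracy $\delta$.
>
> 1. Compute $x_{S_l}$ for each tree and each training or test point $x$.
> 2. Set $\Delta\gets nI+\lambda\Gamma^{-1}$ and $\beta\gets0$.
> 3. Repeat $\lceil\log_2(2+2|y|/\delta)\rceil$ times: $\ \beta\gets\Delta^{-1}\big(\Phi^\top(y-\Phi\beta)+n\beta\big)$.
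> 4. Return $\sum_U\beta_U\chi_U(x)$ at each test point.

**Proposition 2 (Error and Running Time).** Suppose $N\to\infty$ and $N\le n^{1-\gamma}$ for a fixed $\gamma>0$. Let $f$ be bounded, and suppose $\|f-g\|_\infty\le\eta$ for some $g\in V(\mathcal S)$. With high probability, the following hold for the kernel $K_{\mathcal S}$ and all $\lambda\in(0,1]$.

(a) $\|\hat f-f\|^2\le C(\eta^2+N/n)$, where $C$ depends only on $\sigma$ and a bound on $\|f\|_\infty$.

(b) Algorithm 1 finds $\hat f$ to within $\delta$ at $m$ locations, using $O\big(k(n+m)\log n+kn\log(2+|y|/\delta)\big)$ arithmetic operations and table lookups.

*Proof.* The Walsh basis of $V(\mathcal S)$ has $R\le N$. So with high probability (2) holds on this space.

(a) We may assume $\eta\le\|f\|_\infty$, since otherwise we can take $g=0$. Let $P=K_{XX}(K_{XX}+\lambda I)^{-1}$. Then
$$(\hat f-g)(X)=P(f-g)(X)+P\xi-(I-P)g(X).$$
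The first term has norm at most $\sqrt n\,\eta$. The second is no longer than the projection of $\xi$ onto the range of $\Phi$. That projection has norm at most $\sigma\sqrt{2N}$ with high probability.

For the third term, write $g(X)=\Phi\Gamma^{1/2}v$ with $|v|^2\le N\|g\|^2$. This is possible because $\mu_U\ge1/N$. Since $K_{XX}=\Phi\Gamma\Phi^\top$, the operator norm of $(I-P)\Phi\Gamma^{1/2}$ is at most $\sup_{z\ge0}\lambda\sqrt z/(z+\lambda)=\sqrt\lambda/2$.

Thus $\|\hat f-g\|_n\le\eta+C\sqrt{N/n}$. Now apply (2) to $\hat f-g\in V(\mathcal S)$.

(b) The Walsh coefficients $\beta^*$ of $\hat f$ solve $(\Phi^\top\Phi+\lambda\Gamma^{-1})\beta^*=\Phi^\top y$, so they are the fixed point of Step 3. By (2), the matrix $\Delta^{-1/2}(\Phi^\top\Phi-nI)\Delta^{-1/2}$ has norm at most $1/2$. Hence each iteration shrinks $|\Delta^{1/2}(\beta-\beta^*)|$ by a factor of at least 2. Initially its square is at most $2y^\top Py\le2|y|^2$. It bounds the error at every point, because that error is at most $\sqrt N|\beta-\beta^*|$ and $N\le n$.

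Assign each $U$ to the first set containing it. This assignment, the $\mu_U$, and Step 1 take $O(k(n+m)\log n)$ operations. A product with $\Phi$ or $\Phi^\top$ takes one fast Walsh–Hadamard transform per tree, and one table access per tree and point. Its cost is $O(N\log N+kn)=O(kn)$. Step 4 is done in the same way. ∎

**Theorem 1 (Constructions).** In the setting of Section 2, there are kernels of precision $O(\log n)$, chosen without the data, with the following guarantees. For each $f$ in the stated class, the bound holds with high probability for all $\lambda\in(0,1]$.

(a) For fixed $s\ge1$, at most $C_0s^2e^s$ trees give $\|\hat f-f\|^2\le n^{-2s/(2s+d)}(\ln n)^C$ for smooth $f$. One tree suffices for $s=1$, and two suffice for $s=3/2$.

(b) For fixed $r\ge2$, at most $C_0r^3e^r\ln\ln n$ trees give $\|\hat f-f\|^2\le Cn^{-2r/(2r+d)}$ for $f$ in the Hölder ball of order $r$.

In both cases the running time of Proposition 2(b) applies.

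*Proof.* (a) Put $r=(s+1)^2$ and $M=rJ$, for an integer $J$. Apply Lemma 1 with parameters $s+1$ and $M$. For each resulting set $A$, take the bit set
$$B_J\cup\{(a,J+t):1\le a\le d,\ t\in A\}.$$
This family serves $(j,M)$ for every $j\le J$. Each member has at most $d(J+M/(s+1)+Q)\le dM/s+dQ$ bits, so $N=O(2^{dM/s})$.

A smooth $f$ is a multiple of a function in the Hölder ball of order $r$. So Lemma 4 gives $\eta=O(M^r2^{-M})$. Choose $J$ with $2^{M(2+d/s)}\asymp n$, and apply Proposition 2.

For $s=1$, use the single set $B_u$, which has $\eta=O(2^{-u})$ and $N=2^{du}$. For $s=3/2$, use $B_{2u}$ and $B_u\cup(B_{3u}\setminus B_{2u})$. Equation (1), with the gradient in place of $f'$, gives $\eta=O(2^{-3u})$ with $N=2\cdot2^{2du}$. In both cases, choose $u$ to balance $\eta^2$ and $N/n$.

(b) Choose $J$ with $2^J\asymp n^{1/(2r+d)}$, and put $M_j=(r+1)(J-j)$. Start with the set $B_J$, which serves $(J,0)$.

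For each $v=(1+1/r)^i\le J$, with $i=0,1,\dots$, put $j'=J-\lceil v\rceil$. Apply Lemma 1 with parameters $r+4$ and $(r+3)v$. For each resulting $A$, add the set
$$B_{j'}\cup\{(a,j'+t):1\le a\le d,\ t\in A\}.$$
If $v\le J-j<(1+1/r)v$, then $j\le j'$ and $M_j\le(r+3)v$. So these sets serve $(j,M_j)$. Every $j<J$ is handled by some $v$, and Lemma 4 gives
$$\eta\le C2^{-rJ}\sum_{u\ge0}2^{-u}\big(1+(r+1)u\big)^r=O(2^{-rJ}).$$

A set added at scale $v$ has at most $d(J-v/(r+4)+Q)$ bits. The series $\sum_v2^{-v/(r+4)}$ converges, so $N=O(2^{dJ})$. Proposition 2 gives the rate. There are $O(r\ln\ln n)$ scales with $O(r^2e^r)$ sets each, and these two constants are absolute. ∎

## 6 Lower bounds

We need a single function that is hard for every choice of bit orders.

**Lemma 5 (Hard Functions).** Let $f_\infty(x)=\exp(x_1+\dots+x_d)$. Then $|D_Tf_\infty|\ge2^{-|T|-c_\infty(T)}$ everywhere. For each $r\ge2$, the Hölder ball of order $r$ contains a function $f_r$ such that, for some $c>0$ and every finite nonempty $T$,
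$$\|D_Tf_r\|\ge c\,2^{-c_r(T)}\,(2+c_r(T))^{-5|T|}.$$

*Proof.* The function $f_\infty$ is the product of the factors $\exp(2^{-t}x_{a,t})\ge1$. For each bit of $T$, the operator $D_T$ replaces its factor by $\pm(e^{2^{-t}}-1)/2$. This proves the first claim.

For the second, put $\vartheta_j(x)=\frac{2\pi}3\,2^j(x_1+\dots+x_d)$ and
$$f=\sum_{j\ge0}(j+1)^{-2}2^{-rj}\big(\zeta_j\cos\vartheta_j+\zeta_j'\sin\vartheta_j\big),$$
where the $\zeta_j,\zeta'_j$ are independent and uniform on $[-1,1]$. The Hölder norms of $\cos\vartheta_j$ and $\sin\vartheta_j$ are $O(2^{rj})$. So a fixed multiple of $f$ always lies in the Hölder ball.

The function $e^{\mathrm i\vartheta_j}$ is also a product over bits, so
$$|D_Te^{\mathrm i\vartheta_j}|=\prod_{(a,t)\in T}\big|\sin(2^{j-t}\pi/3)\big|\ge2^{-|T|-\sum_{(a,t)\in T}(t-j)_+}.$$
Indeed, a factor equals $\sqrt3/2$ if $t\le j$, and is at least $2^{j-t}$ if $t>j$. One of $\|D_T\cos\vartheta_j\|$ and $\|D_T\sin\vartheta_j\|$ is therefore at least half of this bound.

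Fix $T$, and take $j$ attaining $c_r(T)$. Condition on all coefficients except the one, $\zeta$, that multiplies this larger term. Then $D_Tf=\zeta u+v$ for fixed functions $u,v$, with
$$\|u\|\ge\tfrac12(j+1)^{-2}2^{-|T|-c_r(T)}.$$
The values of $\zeta$ with $\|\zeta u+v\|<\epsilon_T\|u\|$ lie in an interval of length $2\epsilon_T$. They have probability at most $\epsilon_T$.

Take $\epsilon_T=\frac12e^{-2d}\prod_{(a,t)\in T}t^{-2}$. Then $\sum_T\epsilon_T\le\frac12e^{-2d}\prod_t(1+t^{-2})^d\le\frac12$. So some choice of coefficients has $\|D_Tf\|\ge\epsilon_T\|u\|$ for all $T$ at once. The claim follows, because $j$ and all positions in $T$ are at most $c_r(T)$. ∎

A model can represent an escaping set by giving weight to deep levels. The next proposition shows that if this weight is large enough to help, the model also fits noise in many directions. We prove it in Appendix A.

**Proposition 3 (From Approximation to Regression).** Fix a bounded $f$ and $\gamma>0$. Let $k\le\sqrt{\ln n}$, and let $L$ be an integer with $n^\gamma\le2^L\le n^{1-\gamma}$. Suppose that
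$$\operatorname{dist}(f,V(\mathcal S))^2\ge2^L/n$$
for every family $\mathcal S$ of $k$ sets of at most $L$ bits. Then with high probability, every admissible model with $k$ trees has
$$\|\hat f-f\|^2\ge(2^L/n)(\ln n)^{-C}.$$

**Theorem 2 (Lower Bounds).** In the setting of Section 2, the following hold with high probability.

(a) For fixed $k$ and $f=f_\infty$, every admissible model with at most $k$ trees has
$$\|\hat f-f\|^2\ge n^{-2\bar s_k/(2\bar s_k+d)}(\ln n)^{-C}.$$

(b) For fixed $r\ge2$ and $f=f_r$, every admissible model with at most $c_0r^{-1}e^r\ln\ln n$ trees has
$$\|\hat f-f\|^2\ge n^{-2r/(2r+d)}\exp\big(c\sqrt{\ln n}\big).$$

*Proof.* Trees may have zero weight, so it suffices to treat the largest permitted $k$. In (a), put $s=\bar s_k$. In (b), take $h$ and $\Lambda$ from Lemma 3, and put
$$k=\Big\lfloor\frac{h\ln\ln n}{4r}\Big\rfloor,\qquad s=r-\frac{\Lambda^{-k/h}}r.$$
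Since $h\ge e^{r-2}/2$, this permits $c_0=1/(8e^2)$.

Let $\mathcal S$ have $k$ sets of at most $L\le\log_2n$ bits. Lemma 2 or Lemma 3, with $\ell=L/d$, gives an escaping set of at most $k$ bits and cost at most $sL/d+Ck$. By Proposition 1 and Lemma 5,
$$\operatorname{dist}(f,V(\mathcal S))\ge2^{-sL/d}(\ln n)^{-C_1k}$$
for a constant $C_1$.

Take the largest $L$ with $2^{L(1+2s/d)}\le n(\ln n)^{-2C_1k}$. Proposition 3 applies and gives
$$\|\hat f-f\|^2\ge n^{-2s/(2s+d)}(\ln n)^{-Ck}.$$
This proves (a).

In (b), $\ln\Lambda\le2r$, so $r-s\ge1/(r\sqrt{\ln n})$. The last bound therefore exceeds $n^{-2r/(2r+d)}$ by a factor of at least $\exp\big(c'\sqrt{\ln n}-C(\ln\ln n)^2\big)$, for some $c'>0$. ∎

**Corollary 1 (Saturation).** The orders of Definition 3 satisfy $s_1=1$, $s_2=3/2$, and $s_k\le H_k$ for all $k$. For large $k$,
$$\ln k-2\ln\ln k-O(1)\le s_k\le\ln k-\tfrac14\ln\ln k+6.$$

*Proof.* The upper bounds follow from Theorem 2(a). The models of Theorem 1(a) are admissible with $\lambda=1$. Assuming without loss of generality that $C_0\ge1$, the choice $s=\ln k-2\ln\ln k-\ln C_0$ satisfies $C_0s^2e^s\le k$. ∎

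Without admissibility, the same orders still limit what the trees can represent.

**Proposition 4 (Arbitrary Inputs and Coefficients).** Let $K_1,\dots,K_k$ be any binary tree kernels, and let $X_1,\dots,X_n$ be any points. Every function $F=\sum_{l,i}\alpha_{l,i}K_l(X_i,\cdot)$ satisfies
$$\|F-f_\infty\|^2\ge c\,n^{-2\bar s_k/d},$$
where $c>0$ depends only on $k$ and $d$.

*Proof.* Put $L=\lceil\log_2(2^{k+1}kn)\rceil$. Extend the orderings with zero weights if necessary, and let $S_l$ contain the first $L$ bits of ordering $l$. Let $E$ be the union, over $l$, of the cells of $S_l$ that contain a training point. Its measure is at most $2^{-k-1}$.

Outside $E$, levels deeper than $L$ contribute nothing, so $F$ agrees there with a member of $V(\mathcal S)$. Take $T$ from Lemma 2. On a set of measure at least $1/2$, none of the points $x\oplus Z$ with $Z\subseteq T$ lies in $E$. On that set $D_TF=0$. By Lemma 5,
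$$\|F-f_\infty\|^2\ge\|D_T(F-f_\infty)\|^2\ge\tfrac12\,2^{-2(\bar s_kL/d+2k)}.\qquad∎$$

This covers every noise parameter. It also covers the predictive mean of the mixture ensemble in [1], with $k$ the number of members.

## 7 Related Work

The binary tree kernel, its trainable bit order, and its exact log-linear inference are due to Cohen, Daulton, and Osborne [1]. They combine bit orders by mixing separately trained GPs, and they do not study convergence rates. Our constructions instead fit one GP with a summed kernel.

The closest statistical results concern random forests. Mourtada, Gaïffas, and Scornet [11] show that a Mondrian tree is minimax optimal up to smoothness 1, and a forest up to smoothness 2. Cattaneo, Klusowski, and Underwood [12] reach every smoothness, in pointwise error, by debiasing the forest. Above smoothness 1, these guarantees use polynomially many trees. McCartan and Huang [13] use about $n^{1/3}$ random trees for a class of mixed smoothness. The cells of all these trees are boxes. The cells of a bit order can be disconnected, and our constructions depend on this.

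The closest approximation methods come from computer arithmetic. Equation (1) is the bipartite method of Das Sarma and Matula [5]. Hassler and Takagi [6] expand a polynomial into products of input bits and group them into tables, which is the idea behind Lemma 4. Muller [7] and de Dinechin and Tisserand [8] develop versions with more tables.

Our results apply to that setting too. Suppose $\exp$ is evaluated on $[0,1)$ to error $2^{-b}$ as a sum of $k$ tables, each addressed by a fixed subset of the input bits. By Proposition 1 and Lemmas 2 and 5, some table needs at least $(b-2k)/\bar s_k$ address bits. So the bipartite width $2b/3$ is asymptotically optimal for two tables. Together with the construction in Theorem 1(a), this shows that the optimal width is $b/(\ln k-\Theta(\ln\ln k))$ for large fixed $k$, as $b\to\infty$.

Dick [9] proved that the Walsh coefficients of a smooth function decay with the sum of the largest bit positions. For integer $r$ and $d=1$, our cost $c_r$ equals his exponent $\mu_r$. What we add is a count of how many trees it takes to hold the large coefficients. The harmonic numbers in Lemma 2(a) arise much as in the analysis of greedy set cover [10].

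Saturation of kernel ridge regression is known for a fixed kernel with a tuned noise parameter [14]. In Theorem 2 the kernel itself may depend on $n$ and on the data.

## 8 Discussion

For uniform inputs and admissible models, a single binary tree kernel uses only one derivative, however it is trained. A fixed number of bit orders can use any prescribed number of derivatives while keeping the posterior mean computable in log-linear time. Asymptotically, each further derivative multiplies the number of trees by about $e$.

Several questions remain. We do not know $s_3$, and we have only placed the coefficient of $\ln\ln k$ between $1/4$ and $2$. We have not proved Theorem 2 for models with very small effective noise. Finally, Algorithm 1 is iterative and computes only posterior means. It does not provide the exact likelihoods and variances that [1] obtains for one tree.

## A Proof of Proposition 3

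Put $N=2^L$ and $\nu=(\ln n)^{-\kappa}$. By appending bits with zero weight, we may take $p=\lfloor(\ln n)^\kappa\rfloor$, so $q>L$. If $\lambda>1$, dividing both $K$ and $\lambda$ by $\lambda$ leaves $\hat f$ unchanged. So it suffices to treat models with total weight at most 1, with $\lambda\le1$, and with effective noise at least $\nu$.

### The inputs

With high probability, the following hold for all sets of bits in $B_p$.

1. For every family $\mathcal S$ of $k$ sets of $L$ bits, (2) holds on $V(\mathcal S)+\operatorname{span}(f)$.
2. Every cell defined by $i$ bits contains at most $2n2^{-i}+3q$ training points.
3. No set of $i$ bits with $2^i<4n$ separates all training points.

For the first, let $E_l$ denote conditional expectation given $x_{S_l}$. The projection of $f$ onto $V(\mathcal S)^\perp$ is $\prod_l(I-E_l)f$. It is bounded by $2^k\|f\|_\infty$, and by hypothesis its squared norm is at least $N/n$. Normalize it and append it to the Walsh basis of $V(\mathcal S)$. The resulting basis has
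$$R\le kN+4^k\|f\|_\infty^2\,n/N\le n^{1-\gamma+o(1)}.$$
Now take a union bound over at most $2^{qk}$ families.

For the second, a binomial variable with mean $\mu$ exceeds $2\mu+3q$ with probability at most $e^{-3q}$, and there are $3^q$ cells. For the third, a given set separates all points with probability at most $e^{-(n-1)/8}$, and there are $2^q$ sets.

We fix inputs with these three properties. Only the noise remains random.

### One model

Fix a model, and put $S_l=S_{l,L}$ and $V=V(\mathcal S)$. Write $K=K^-+K^+$, where $K^-$ collects the levels of depth at most $L$. Put
$$\tau=\sum_l\sum_{i>L}w_{l,i}2^{-i},\qquad \Omega=K^+_{XX}+\lambda I,\qquad G=(K_{XX}+\lambda I)^{-1}.$$
Every Walsh eigenvalue $\mu^+_U$ of $K^+$ is at most $\tau$.

By property 3, every level that contributes to the effective noise belongs to $K^+$. The indicator matrix of a level has norm equal to the largest number of training points in one of its cells. So property 2 gives
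$$\nu I\preceq\Omega\preceq(2n\tau+4q)I.\tag{4}$$
In particular $G\preceq\nu^{-1}I$.

**Case 1: $n\tau\le\nu/6$.** We show that the bias is large.

For an observation vector $v$, put $\alpha=Gv$ and $g^\pm(x)=K^\pm_{xX}\alpha$. The fit is $g^-+g^+$, with $g^-\in V$ and $\Omega\alpha=v-g^-(X)$. By (3) and (4),
$$\|g^+\|^2=\sum_U(\mu_U^+)^2\langle\alpha,\chi_U(X)\rangle^2\le\tau\,\alpha^\top\Omega\alpha\le\frac\tau\nu|\Omega\alpha|^2\le\frac{|v-g^-(X)|^2}{6n}.\tag{5}$$

First take $v=f(X)$. Then (5) and property 1 give $\|g^+\|\le\frac12\|f-g^-\|$. So the bias $b=g^-+g^+-f$ satisfies
$$\|b\|\ge\tfrac12\|f-g^-\|\ge\tfrac12\sqrt{N/n}.$$

For general $v$, (4) gives $|v-g^-(X)|\le5q|v|/\nu$, and hence $|g^-(X)|\le6q|v|/\nu$. By (5) and property 1,
$$\|g^-+g^+\|\le\frac{11q\,|v|}{\nu\sqrt n}.$$

Thus $\langle\hat f-f,\,b/\|b\|\rangle$ is Gaussian, with mean $\|b\|$ and standard deviation at most $11q\sigma/(\nu\sqrt n)$. Hence
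$$\Pr\Big(\|\hat f-f\|^2<\frac N{16n}\Big)\le\exp\big(-cN\nu^2/q^2\big).$$

**Case 2: $n\tau>\nu/6$.** We show that noise enters $N$ Walsh coefficients of the fit.

Some tree $l$ contributes at least $\tau/k$ to $\tau$. So $\mu_U\ge\tau/k$ for all $N$ sets $U\subseteq S_l$. In this case, let $\Phi$ have columns $\chi_U(X)$ for these sets only, and let $\Gamma$ be the corresponding diagonal matrix of the $\mu_U$.

Let $\Psi$ have a column for every Walsh function in $V$. Let $Z$ consist of the columns of $\Psi(\Psi^\top\Psi)^{-1}$ indexed by the sets $U\subseteq S_l$. Then, using property 1,
$$Z^\top\Phi=I,\qquad Z^\top Z\preceq\frac2nI,\qquad Z^\top K^-_{XX}Z\preceq\Gamma.$$
By (4), $Z^\top G^{-1}Z\preceq\Gamma+\rho I$, where $\rho=4\tau+8q/n\le52q\tau/\nu$.

We also have $G\succeq Z(Z^\top G^{-1}Z)^{-1}Z^\top$. Indeed, multiplying the right side by $G^{-1/2}$ on both sides gives an orthogonal projection. It follows that $\Phi^\top G\Phi\succeq(\Gamma+\rho I)^{-1}$. So the matrix $Y=\Gamma\Phi^\top G\Phi$ satisfies
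$$\det Y\ge\prod_{U\subseteq S_l}\frac{\mu_U}{\mu_U+\rho}\ge\omega^N,\qquad\text{where }\ \omega=\frac\nu{53kq}.$$

The Walsh coefficients of $\hat f$ on these sets form the Gaussian vector $\Gamma\Phi^\top Gy$. Since $\Phi\Phi^\top\preceq2nI$, its covariance satisfies
$$\sigma^2\Gamma\Phi^\top G^2\Phi\Gamma\succeq\frac{\sigma^2}{2n}YY^\top.$$
Its density is therefore at most $(\pi\sigma^2\omega^2/n)^{-N/2}$.

If $\|\hat f-f\|\le\epsilon$, this vector lies in a fixed ball of radius $\epsilon$ in $\mathbb R^N$. That ball has volume at most $(2\pi e\epsilon^2/N)^{N/2}$. Hence
$$\Pr\Big(\|\hat f-f\|^2\le\frac{\sigma^2\omega^2N}{2e^2n}\Big)\le e^{-N/2}.$$

The quantities $k$, $q$ and $1/\nu$ are at most polylogarithmic. So in either case, $\|\hat f-f\|^2\ge(N/n)(\ln n)^{-C}$ except with probability at most $\exp(-n^{\gamma/2})$.

### All models

There are $(q!)^k$ choices of orderings. For each, divide the cube $[0,1]^{kq+1}$ of weights and noise parameters into boxes of side $n^{-10}$. Choose one model of our class from every box that contains one. This choice does not depend on the noise. It produces $\exp((\ln n)^{O(1)})$ models, so with high probability the bound holds for all of them. With high probability we also have $|y|\le n$.

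Consider two models of our class in the same box. Their kernels differ pointwise by at most $n^{-9}$. Their matrices $K_{XX}+\lambda I$ differ in norm by at most $2n^{-8}$, and both inverses have norm at most $1/\nu\le n$. Also $|K_{xX}|\le\sqrt n$. So their posterior means differ pointwise by at most
$$\sqrt n\cdot n^{-9}\cdot n\cdot n+\sqrt n\cdot2n^{-8}\cdot n^2\cdot n\le\frac1n.$$
This is negligible compared with $\sqrt{N/n}\,(\ln n)^{-C/2}$. After increasing $C$, the bound holds for every admissible model. ∎
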